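\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Th]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\A}{\mathcal A^{\eta}_{\mu,L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Bregman Asymmetry and the Critical Gradient Correction]{Bregman Asymmetry and the Critical Gradient Correction between Heavy Ball and NAG-SC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multiplying the gradient correction term of Nesterov's method by $\beta\in[0,1]$ gives a family of algorithms that joins the heavy ball method to NAG-SC. We study this family on smooth strongly convex functions with condition number $\kappa$ whose Bregman divergence has relative asymmetry at most $\eta$. Quadratics have $\eta=0$, and $\eta=1$ is no restriction. We determine the worst-case number of iterations per digit, optimized over constant step sizes and constant momenta in $[0,1)$, up to absolute constants and for all $\beta,\eta,\kappa$. For fixed $\beta$ and $0<\eta<1$, it has order $\kappa$ if $\beta<\eta/2$, order $\kappa^{2/3}$ if $\beta=\eta/2$, and order $\sqrt\kappa$ if $\beta>\eta/2$. The lower bounds hold for $C^\infty$ functions of three variables. For fixed $0<\eta<1$ and the momentum of NAG-SC, we also find the step size at which convergence first fails, with its exact leading constant, as $\kappa\to\infty$ and $\beta\to\eta/2$.
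\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\subsection{Overview}
Consider the minimization of a $\mu$-strongly convex function $f:\R^n\to\R$ with $L$-Lipschitz gradient, and write $\kappa=L/\mu$. Gradient descent needs order $\kappa$ iterations for each digit of accuracy. Polyak's heavy ball method \cite{Pol} reduces this to $\sqrt\kappa$ on quadratics, and Nesterov's method NAG-SC \cite{Nes} does so on every such $f$. Shi, Du, Jordan and Su \cite{SDJS} traced the difference between the two methods to a \textit{gradient correction term}. Wu \cite{Wu} put a weight $\beta\in[0,1]$ on this term, which gives
\begin{equation}\label{method}
\begin{split}
x_{k+1}&=x_k+\alpha(x_k-x_{k-1})-s\nabla f(x_k)-\alpha\beta s\big(\nabla f(x_k)-\nabla f(x_{k-1})\big),\\
x_1&=x_0-(1+\alpha)s\nabla f(x_0),
\end{split}
\end{equation}
with step size $s>0$ and momentum
\begin{equation}\label{momentum}
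\alpha=\frac{1-\sqrt{\mu s}}{1+\sqrt{\mu s}}.
\end{equation}
The endpoints $\beta=0$ and $\beta=1$ are heavy ball and NAG-SC. Wu asked where acceleration is lost in between. For $s=1/(cL)$ with fixed $c\geq4$, the main theorem of \cite{Wu} states an accelerated rate when $\beta$ exceeds a critical value, which tends to $1$ as $\kappa\to\infty$.

On the whole class of smooth strongly convex functions, the transition is now known to be at $1/2$. Fu and Tan \cite{FT} gave sufficient conditions with this threshold for overdamped tunings. Goujaud, Taylor and Dieuleveut \cite{GTD} used cycles on the roots of unity to prove that heavy ball does not accelerate, and Hernanz \cite{Her} found its optimal rate constant. Pasechnyuk-Vilensky and Tak\'a\v c \cite{PT2} computed the accelerated rate above $1/2$, proved divergence below $1/2$ for tunings that accelerate on quadratics, and analyzed the layer around $1/2$.

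On quadratics, however, no correction is needed. So the condition number alone does not explain how much correction a problem requires. We show that the right quantity is the asymmetry $\eta\in[0,1]$ of the Bregman divergence, which measures the distance from quadratics in an affine invariant way. Over functions of asymmetry at most $\eta$, the critical value is
\[
\beta_c=\frac\eta2 .
\]
Thus every number between $0$ and $1/2$ is the critical value of a natural class. For $0<\eta<1$ the critical point has its own complexity $\kappa^{2/3}$, which occurs at neither endpoint.

The reason is a balance of energy. Up to higher order terms, the energy that one step can create is the error of the trapezoid rule for $f(x_{k+1})-f(x_k)$. This error is at most $\eta/2$ times $\ip{\nabla f(x_{k+1})-\nabla f(x_k)}{x_{k+1}-x_k}$, while the gradient correction removes $\beta$ times the same quantity. For the lower bounds we construct piecewise quadratic functions with a periodic orbit and with no more asymmetry than that orbit requires.

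\subsection{Notation and Basic Setup}
For $0<\mu\leq L$, let $\mathcal S^1_{\mu,L}(\R^n)$ be the set of $\mu$-strongly convex functions with $L$-Lipschitz gradient. The minimizer of $f$ is $x^*$, and $u_+=\max\{u,0\}$. The Bregman divergence of $f$ and its \textit{asymmetry} are
\[
D(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y},\qquad
\eta(f)=\sup_{x\neq y}\frac{|D(x,y)-D(y,x)|}{D(x,y)+D(y,x)}.
\]
The number $(1-\eta(f))/(1+\eta(f))$ is the symmetry coefficient that Bauschke, Bolte and Teboulle \cite{BBT} introduced for the kernel of a Bregman method. Here it is applied to the objective. For $0\le\eta\le1$ put
\[
\A(\R^n)=\{f\in\mathcal S^1_{\mu,L}(\R^n):\eta(f)\leq\eta\}.
\]
These classes increase with $\eta$. Each contains the quadratics in $\mathcal S^1_{\mu,L}$, and $\mathcal A^1_{\mu,L}=\mathcal S^1_{\mu,L}$.

Following \cite{KSJ}, a $C^2$ function has a \textit{$K$-stable Hessian} if $\nabla^2f(x)\preceq K\nabla^2f(y)$ for all $x,y$. For $\eta<1$ let
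\[
K_\eta=\left(\frac{1+\eta}{1-\eta}\right)^2.
\]
By Lemma \ref{stable} below, a $K_\eta$-stable Hessian implies $\eta(f)\leq\eta$. The same bound holds for $f(x)=\Phi(Ax)+\frac\mu2\|x\|^2$ whenever the loss $\Phi$ has condition number at most $K_\eta$, however ill-conditioned the matrix $A$ is.

In the lower bounds we do not impose \eqref{momentum}. For $s>0$ and $0\leq\alpha<1$, let $\rho(s,\alpha)$ be the supremum of $\limsup_k\|x_k-x^*\|^{1/k}$ for \eqref{method} over all $n$, all $f\in\A(\R^n)$ and all $x_0$. The \textit{complexity} of the method is
\[
T(\beta,\eta,\kappa)=\inf\left\{\frac1{1-\rho(s,\alpha)}:\ s>0,\ 0\leq\alpha<1,\ \rho(s,\alpha)<1\right\}.
\]

\subsection{Statement of the Main Results}
Define
\[
\Psi=\begin{cases}
\sqrt\kappa+\Psi_0+\Psi_- &\text{if }2\beta\leq\eta,\\
\sqrt\kappa+\min\{\Psi_0,\Psi_+\} &\text{if }2\beta>\eta,
\end{cases}
\]
where
\[
\Psi_-=(\eta-2\beta)(1-2\beta)\kappa,\qquad
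\Psi_0=\big(\eta(1-\eta)^2\kappa^2\big)^{1/3},\qquad
\Psi_+=\left(\frac{\eta(1-\eta)\kappa}{2\beta-\eta}\right)^{1/2}.
\]

\begin{Th}[Phase diagram]\label{main}
For all $\beta,\eta\in[0,1]$ and $\kappa\geq1$,
\[
\frac{\Psi}{320}\leq T(\beta,\eta,\kappa)\leq90\,\Psi .
\]
The upper bound is achieved by $s=1/(9\mu\Psi^2)$ with the momentum \eqref{momentum}. In particular, for fixed $\beta$ and fixed $0<\eta<1$, as $\kappa\to\infty$,
\[
T(\beta,\eta,\kappa)=\begin{cases}
\Theta(\kappa)&\text{if }\beta<\eta/2,\\
\Theta(\kappa^{2/3})&\text{if }\beta=\eta/2,\\
\Theta(\kappa^{1/2})&\text{if }\beta>\eta/2.
\end{cases}
\]
\end{Th}

This rests on a convergence theorem and a counterexample.

\begin{Th}\label{upper}
Let $\beta,\eta\in[0,1]$ and $f\in\A(\R^n)$. Suppose that $0<s\leq\frac1{4L}$ and
\begin{equation}\label{suff}
(1-2\beta)_+\big(\eta-2\beta+\beta(1-\eta)Ls\big)Ls\leq\tfrac12\sqrt{\mu s}.
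\end{equation}
Then the iterates \eqref{method} with the momentum \eqref{momentum} satisfy
\[
f(x_k)-f(x^*)\leq10\left(1-\frac{\sqrt{\mu s}}{15}\right)^k\big(f(x_0)-f(x^*)\big).
\]
\end{Th}

\begin{Th}\label{lower}
Let $0\leq\beta\leq\frac12$, $0<\eta<1$ and $(1-\eta)^2\kappa\geq48$. Suppose that $s>0$, $0\leq\alpha<1$ and
\begin{equation}\label{nec}
1-\alpha\leq\tfrac1{32}(1-\eta)\Big(\eta-2\beta+\tfrac1{16}\beta(1-\eta)Ls\Big)Ls.
\end{equation}
Then there are a $C^\infty$ function $f\in\A(\R^3)$, whose Hessian is Lipschitz and $K_\eta$-stable, and a point $x_0$ such that the iterates \eqref{method} do not converge to $x^*$.
\end{Th}

Near the critical point, both arguments can be sharpened until the constants agree. Let $s_c$ be the infimum of the step sizes $s\in(0,1/\mu]$ for which \eqref{method}, with the momentum \eqref{momentum}, fails to converge to $x^*$ for some $n$, some $f\in\A(\R^n)$ and some $x_0$.

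\begin{Th}[Critical step size]\label{sharp}
Fix $0<\eta<1$. Let $\kappa\to\infty$ and $\beta=\beta(\kappa)\to\eta/2$. Then $Ls_c=(1+o(1))h_c$, where $h_c$ is the unique positive solution of
\begin{equation}\label{hc}
\eta-2\beta+\frac{\eta(1-\eta)}4\,h_c=\frac{4(1+\eta)}{(1-\eta)\sqrt{\kappa h_c}}.
\end{equation}
In particular, at $\beta=\eta/2$,
\[
s_c=\frac{1+o(1)}{L\,\kappa^{1/3}}\left(\frac{16(1+\eta)}{\eta(1-\eta)^2}\right)^{2/3}.
\]
\end{Th}

\begin{Rem}[Comparison with earlier results]
At $s=\frac1{4L}$, Theorem \ref{upper} gives the accelerated order of \cite{Wu} for every $\beta\geq4\eta/(7+\eta)$. For fixed $0<\eta<1$, Theorem \ref{main} shows that no constant tuning with $0\le\alpha<1$ extends acceleration to a fixed $\beta\leq\eta/2$. The subcritical regime is described in \cite{Wu} as slower convergence. By Theorem \ref{lower}, for such $\beta$, with $Ls$ fixed, the momentum \eqref{momentum} and $\kappa$ large, the method need not converge at all.

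For $\eta=1$, the threshold $1/2$ is due to \cite{PT2}, whose query points obey the recursion in \eqref{method} with extrapolation parameter $\alpha\beta$. The order $\kappa$ at $\beta=0$, $\eta=1$ is due to \cite{GTD}. At this endpoint \cite{Her,PT2} obtain exact rate constants, which we do not. Our contribution is the range $0<\eta<1$, with bounds that are uniform up to both endpoints. Even for heavy ball it gives a complete interpolation between \cite{Pol} and \cite{GTD}: since $\Psi_0\leq(\sqrt\kappa)^{2/3}(\eta\kappa)^{1/3}$,
\[
T(0,\eta,\kappa)=\Theta(\sqrt\kappa+\eta\kappa)
\]
with absolute constants. Heavy ball beyond quadratics is also studied in \cite{Liu,Ver} under Hessian regularity. Those guarantees depend on the initial distance or the initial gap, whereas ours are invariant under scaling and hold from every starting point.
\end{Rem}

\section{Asymmetry of the Bregman Divergence}
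Replacing $f$ by $sf$ changes neither $\eta(f)$ nor the stability of the Hessian. From now on we therefore take $s=1$ in \eqref{method} and $f\in\mathcal S^1_{q^2,h}$, with the notation
\[
h=Ls,\qquad q=\sqrt{\mu s}=\sqrt{h/\kappa},\qquad\delta=1-\alpha,\qquad B=\alpha\beta.
\]
Given $x,y$, let $d=x-y$, $e=\nabla f(x)-\nabla f(y)$, $D=D(x,y)$ and $S=\ip ed=D(x,y)+D(y,x)$. If $\eta(f)\leq\eta$, then
\begin{equation}\label{basic}
0\leq S\leq h\|d\|^2,\qquad\|e\|^2\leq2hD,\qquad Z:=D-\frac{1-\eta}2S\geq0.
\end{equation}
The first two are standard \cite[Theorem 2.1.5]{Nes}, and the third follows from the definition of $\eta(f)$.

Bounds on second derivatives are known to control the asymmetry \cite{Kin}. We need the following form.

\begin{Lemma}\label{stable}
Let $0\le\eta<1$. If a smooth strongly convex function $f$ has a $K_\eta$-stable Hessian, or has condition number at most $K_\eta$, then $\eta(f)\leq\eta$.
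\end{Lemma}
\begin{proof}
Let $p=\sqrt{K_\eta}$, and let $w$ be the second derivative of $t\mapsto f(x+t(y-x))$. In both cases $m\leq w\leq p^2m$ almost everywhere on $[0,1]$, for some $m\geq0$. Also $D(x,y)=\int_0^1tw\,dt$ and $D(y,x)=\int_0^1(1-t)w\,dt$. The positive and negative parts of $p-(p+1)t$ on $[0,1]$ have integrals $\frac{p^2}{2(p+1)}$ and $\frac1{2(p+1)}$. Hence
\[
pD(y,x)-D(x,y)=\int_0^1\big(p-(p+1)t\big)w\,dt\geq\frac{p^2m-p^2m}{2(p+1)}=0.
\]
This holds for all $x,y$, so $\eta(f)\leq(p-1)/(p+1)=\eta$.
\end{proof}
The inequality $D(x,y)\leq pD(y,x)$ survives sums and composition with linear maps. This justifies the example $\Phi(Ax)+\frac\mu2\|x\|^2$ above.

The next lemma improves the second inequality in \eqref{basic} when the third is nearly an equality. It is used only for Theorem \ref{sharp}.

\begin{Lemma}\label{twopoint}
Let $0<\eta<1$ and $\sigma>\sigma_0:=\frac{1-\eta}{1+\eta}$. There is $A=A(\eta,\sigma)>0$ such that, for every $f\in\mathcal S^1_{q^2,h}$ with $\eta(f)\leq\eta$ and all $x,y$,
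\[
\|e\|^2\leq h(\sigma S+AZ).
\]
\end{Lemma}
\begin{proof}
Put $P=2/(1-\eta)$ and $G(w)=D(y+w,y)$. By \eqref{basic}, $\ip{\nabla G(w)}w\leq PG(w)$ for all $w$. Thus $G(\ell w)\leq\ell^PG(w)$ for $\ell>1$. Take $w=d-ce$ with $c\in\R$. Convexity and smoothness of $G$ at $d$ give
\[
D+(\ell-1)S-\ell c\|e\|^2\leq G(\ell w)\leq\ell^PG(w)\leq\ell^P\Big(D-c\|e\|^2+\frac{hc^2}2\|e\|^2\Big).
\]
Choose $c=(\ell^P-\ell)/(h\ell^P)$ and substitute $D=Z+S/P$. Then
\[
\frac{(\ell^P-\ell)^2}{2\ell^P}\cdot\frac{\|e\|^2}h\leq\left(\frac{\ell^P-1}P-(\ell-1)\right)S+(\ell^P-1)Z.
\]
As $\ell\downarrow1$, the coefficients of $\|e\|^2/h$ and $S$ are asymptotic to $\frac12(P-1)^2(\ell-1)^2$ and $\frac12(P-1)(\ell-1)^2$. Since $1/(P-1)=\sigma_0$, it suffices to fix $\ell$ close enough to $1$.
\end{proof}

\section{Convergence Rate of the Discrete Method}
\subsection{Discrete Energy Functional}
Assume that $x^*=0$ and $f(x^*)=0$. Write
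\begin{gather*}
f_k=f(x_k),\qquad g_k=\nabla f(x_k),\qquad d_k=x_{k+1}-x_k,\qquad e_k=g_{k+1}-g_k,\\
S_k=\ip{e_k}{d_k},\qquad D_k=D(x_k,x_{k+1}),\qquad Z_k=D_k-\tfrac{1-\eta}2S_k.
\end{gather*}
The method reads $d_{k+1}=\alpha d_k-g_{k+1}-Be_k$. Define
\begin{align*}
\E_k&=f_k+\frac1{1+\alpha}\Big(\|d_k\|^2+\ip{d_k}{g_k}-\frac B2\|g_k\|^2\Big),\\
\mathcal R_k&=\Big(\frac12-\beta\Big)S_k+\frac{\beta(1+2\beta)}4\|e_k\|^2-D_k .
\end{align*}
As with the off-by-one constraint of \cite{LRP}, we compare only consecutive iterates and the minimizer. For $\beta=0$, a mechanical energy with the same coupling of velocity and gradient appears in \cite{Her}.

\subsection{Lemmata}
\begin{Lemma}\label{energy}
For $0\leq\alpha<1$ and $0\leq\beta\leq1$,
\[
\E_{k+1}-\E_k\leq-(1-2h)\delta\|d_k\|^2+\mathcal R_k .
\]
\end{Lemma}
\begin{proof}
Drop the index $k$, and use a prime for the index $k+1$. Then
\begin{align*}
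f'-f&=\ip{g'}d-D,\\
\|d'\|^2+\ip{d'}{g'}&=\|\alpha d-Be\|^2-\alpha\ip{g'}d+B\ip{g'}e,\\
\ip dg&=\ip{g'}d-S,\\
\|g'\|^2-\|g\|^2&=2\ip{g'}e-\|e\|^2.
\end{align*}
All terms containing $g'$ cancel in $\E'-\E$, and we obtain
\[
\E'-\E=-\delta\|d\|^2+\frac{1-2\alpha B}{1+\alpha}S+\frac{B(B+\frac12)}{1+\alpha}\|e\|^2-D.
\]
The coefficient of $\|e\|^2$ is at most $\beta(1+2\beta)/4$, and
\[
\frac{1-2\alpha B}{1+\alpha}-\Big(\frac12-\beta\Big)=\delta\cdot\frac{1+2\beta(1+2\alpha)}{2(1+\alpha)}\leq2\delta.
\]
The claim follows from $0\leq S\leq h\|d\|^2$.
\end{proof}

The usual device of adding a position--velocity term, as in \cite{SDJS,Wu}, turns dissipation into a linear rate.

\begin{Lemma}\label{rate}
Let $h\leq\frac14$, let $\alpha$ be given by \eqref{momentum}, and let $0<c\leq\frac14$. If $\E_{k+1}-\E_k\leq-c\delta\|d_k\|^2$ for all $k\geq0$, then
\[
f_k\leq10\Big(1-\frac{4cq}{15}\Big)^kf_0 .
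\]
\end{Lemma}
\begin{proof}
Here $q\leq\frac12$, so $\frac43q\leq\delta\leq2q$. Smoothness and strong convexity give
\begin{equation}\label{small}
\|g_k\|^2\leq2hf_k\leq\tfrac12f_k,\qquad\delta^2\|x_k\|^2\leq8f_k.
\end{equation}
The vectors $v_k=d_k+\beta g_k$ satisfy $v_{k+1}=\alpha v_k-(1-\beta\delta)g_{k+1}$. Put
\[
W_k=\ip{x_k}{v_k}+\frac\delta2\|x_k\|^2+(1-\beta)f_k .
\]
In the notation of the previous proof,
\begin{align*}
W'-W={}&\Big(\alpha+\frac\delta2\Big)\|d\|^2+\alpha\beta\ip dg-\beta\delta\ip xg\\
&-(1-\beta\delta)\ip{x'}{g'}+(1-\beta)(f'-f).
\end{align*}
By convexity, $\ip dg\leq f'-f$, $\ip xg\geq f$ and $\ip{x'}{g'}\geq f'$. Hence $W'-W\leq\|d\|^2-f$, and $V=\E+\frac{c\delta}2W$ satisfies
\begin{equation}\label{decay}
V'-V\leq-\frac{c\delta}2\big(f+\|d\|^2\big).
\end{equation}
By \eqref{small}, the bound $B\leq\alpha$ and $2|\ip dg|\leq\|d\|^2+\|g\|^2$,
\[
\tfrac34f+\tfrac14\|d\|^2\leq\E\leq\tfrac54f+\tfrac32\|d\|^2.
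\]
Similarly,
\[
-\tfrac12\|d\|^2\leq\delta W\leq\delta^2\|x\|^2+\tfrac12\|v\|^2+f\leq10f+\|d\|^2.
\]
Therefore $\frac34f\leq V\leq\frac52(f+\|d\|^2)$, and \eqref{decay} gives
\[
V'\leq\Big(1-\frac{c\delta}5\Big)V\leq\Big(1-\frac{4cq}{15}\Big)V .
\]
Finally, $\|d_0\|^2\leq4\|g_0\|^2\leq2f_0$, so $V_0\leq\frac{15}2f_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
By Lemmas \ref{energy} and \ref{rate} with $c=\frac14$, it suffices to prove $\mathcal R_k\leq\frac\delta4\|d_k\|^2$. If $\beta\geq\frac12$, then $\|e\|^2\leq2hD\leq D/2$ gives $\mathcal R\leq0$. If $\beta<\frac12$, then \eqref{basic} gives
\begin{equation}\label{Rbound}
\mathcal R\leq\Big(\frac12-\beta\Big)S-(1-\beta h)D\leq\frac S2\big(\eta-2\beta+\beta(1-\eta)h\big).
\end{equation}
Suppose that $\mathcal R>0$. The first inequality then gives $\frac78D<(\frac12-\beta)S$. Together with $S^2\leq\|d\|^2\|e\|^2\leq2hD\|d\|^2$, this yields $S\leq\frac87(1-2\beta)h\|d\|^2$. By \eqref{Rbound} and \eqref{suff}, we conclude that $\mathcal R\leq\frac27q\|d\|^2\leq\frac\delta4\|d\|^2$.
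\end{proof}

\section{Cycles with Small Asymmetry}
We use the orbits on the roots of unity from \cite{GTD}. Smooth convex interpolation controls $\mu$ and $L$ but does not control the asymmetry separately, so we construct the function directly.

\subsection{A Piecewise Quadratic Function}
We identify $\R^2$ with $\mathbb C$.

\begin{Lemma}\label{fan}
Let $N\geq6$ be even, $\theta=2\pi/N$, and $\lambda=|\lambda|e^{-i\varphi}\neq0$ with $0<\varphi<\theta/2$. Put
\begin{equation}\label{tauLambda}
\tau=\frac{\tan\varphi}{\tan(\theta/2)},\qquad\Lambda=\frac{1+\tau}{(1-\tau)\cos(\theta/2)}.
\end{equation}
There is a piecewise quadratic $C^1$ function $F$ on $\R^2$ with $\nabla F(e^{ik\theta})=\lambda e^{ik\theta}$ for all $k$. The Hessians of its pieces have eigenvalues in $[|\lambda|/\Lambda,\Lambda|\lambda|]$, and any two of them satisfy $H\preceq K_\tau H'$.
\end{Lemma}
\begin{proof}
By scaling, assume $|\lambda|=1$. Let
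\[
a=\frac\theta4-\frac\varphi2,\qquad b=\frac\theta4+\frac\varphi2,\qquad r_1=\frac{\cos a}{\cos b},\qquad r_2=\frac{\sin b}{\sin a}.
\]
Then $0<a<b<\theta/2\leq\pi/6$ and
\[
\frac{r_2}{r_1}=\frac{\sin(\theta/2+\varphi)}{\sin(\theta/2-\varphi)}=\frac{1+\tau}{1-\tau},\qquad1<r_1<r_2\leq\Lambda .
\]
Cut the plane into $N$ \textit{stiff} sectors $k\theta\leq\arg u\leq k\theta+2a$ and the $N$ \textit{soft} sectors of opening $2b$ between them. In each sector take positively oriented orthonormal coordinates whose first axis is the bisector. In these coordinates, let $F$ be the quadratic form with Hessian
\[
\begin{pmatrix}1/r_1&0\\0&r_2\end{pmatrix}\ \text{in a stiff sector},\qquad
\begin{pmatrix}r_1&0\\0&1/r_2\end{pmatrix}\ \text{in a soft sector}.
\]
The first matrix maps $e^{\pm ia}$ to $e^{\pm ib}$, and the second maps $e^{\pm ib}$ to $e^{\pm ia}$. Since $b-a=\varphi$, the gradients from both sides equal $\lambda u$ on the rays $\arg u=k\theta$, and equal $\bar\lambda u$ on the rays $\arg u=k\theta+2a$. The values also agree, because $F(u)=\frac12\ip{\nabla F(u)}u$. So $F$ is $C^1$, and it has the stated gradients and eigenvalues.

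It remains to compare the Hessians. Let $H_+$ and $H_-$ belong to adjacent stiff and soft sectors, written in common coordinates. They agree on the common ray, so $H_-^{-1}H_+$ has the eigenvalue $1$. Its other eigenvalue is its determinant $(r_2/r_1)^2=K_\tau$. Hence $H_+\preceq K_\tau H_-$.

It now suffices to show that, for each unit vector $v$, the largest and smallest values of $v^\top Hv$ occur in an adjacent stiff and soft sector, respectively. Let $\chi\in[0,\pi/2]$ be the angle between the line $v^\perp$ and the bisector of a sector. Then
\[
v^\top Hv=\begin{cases}
r_1^{-1}+(r_2-r_1^{-1})\cos^2\chi\ \geq r_1^{-1}&\text{in a stiff sector},\\
r_1-(r_1-r_2^{-1})\cos^2\chi\ \leq r_1&\text{in a soft sector}.
\end{cases}
\]
The bisectors alternate in type with spacing $\theta/2$. Since $N$ is even, those of each type are invariant under rotation by $\pi$. Choose two consecutive bisectors that enclose a ray of $v^\perp$. Each minimizes $\chi$ within its type and has $\cos^2\chi\geq\frac34$. Moreover,
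\begin{gather*}
r_2-r_1^{-1}=\frac{\sin\varphi}{\sin a\cos a}\geq2\sin\varphi,\qquad
r_1-r_2^{-1}=\frac{\sin\varphi}{\sin b\cos b}\geq2\sin\varphi,\\
r_1-r_1^{-1}=\frac{\sin\varphi\,\sin(\theta/2)}{\cos a\cos b}\leq\frac23\sin\varphi .
\end{gather*}
So the chosen stiff value is at least $r_1$, and the chosen soft value is at most $r_1^{-1}$. They are therefore the largest and the smallest values over all sectors.
\end{proof}

\subsection{Periodic Orbits of the Method}
Let $\beta\leq\frac12$, $z=e^{i\theta}$, $t=2-2\cos\theta$ and $\zeta=1-\bar z=t/2+i\sin\theta$. The points $z^k$ with gradients $\lambda z^k$ satisfy the recursion in \eqref{method} exactly when
\begin{equation}\label{lambda}
\lambda=\frac{t-\delta\zeta}{1+B\zeta}
=\frac{t\big(1+\frac12Bt-\delta(\frac12+B)\big)-i(Bt+\delta)\sin\theta}{1+B(1+B)t}.
\end{equation}
The real part is positive and the imaginary part is negative. Since $\sin\theta\cot(\theta/2)=2-t/2$, this $\lambda$ has
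\begin{equation}\label{tau}
\tau=\frac{(2-\frac t2)(B+\frac\delta t)}{1+\frac12Bt-\delta(\frac12+B)},\qquad
|\lambda|^2=\frac{t(\alpha t+\delta^2)}{1+B(1+B)t}.
\end{equation}
We must also reach the orbit from the initial condition in \eqref{method}. For this we borrow from \cite{PT1} the idea of appending a decaying quadratic coordinate and changing the first gradient.

\begin{Prop}\label{cycle}
Let $0\le\beta\leq\frac12$, $0\leq\alpha<1$ and $0<\eta<1$. Suppose that for some even $N\geq6$ the quantities in \eqref{tauLambda}--\eqref{tau} satisfy
\begin{equation}\label{criterion}
\tau<\eta,\qquad q^2<|\lambda|/\Lambda,\qquad\Lambda|\lambda|<h .
\end{equation}
Then the conclusion of Theorem \ref{lower} holds.
\end{Prop}
\begin{proof}
Call a $C^\infty$ function \textit{admissible} if its Hessian is Lipschitz, is $K$-stable for some $K<K_\eta$, and has all its eigenvalues in some $[m,M]\subset(q^2,h)$. By Lemma \ref{stable}, it suffices to find an admissible counterexample on $\R^3$.

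Fix a smooth function $\psi$ that equals $1$ near $0$ and is supported in the open unit ball. Adding $\ip w{x-p}\,\psi((x-p)/r)$ to a function changes its gradient at $p$ by $w$. It changes the Hessian by $O(\|w\|/r)$, and has no effect at distance $r$ or more from $p$. This \textit{local correction} preserves admissibility when $\|w\|$ is small in terms of $r,K,m,M$ and the fixed parameters.

\smallskip
\textit{Step 1: smoothing.} Since $\tau<1$, Lemma \ref{fan} applies. Convolve its function with a smooth probability density supported in a small ball. The new Hessians are averages of the old ones, so the result is admissible with $K=K_\tau$ and $[m,M]=[|\lambda|/\Lambda,\Lambda|\lambda|]$. As the ball shrinks, the gradients converge uniformly. After $N$ small local corrections with disjoint supports, we obtain an admissible $F$ with $\nabla F(z^k)=\lambda z^k$ for all $k$.

\smallskip
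\textit{Step 2: the extra coordinate.} Let $y_k$ be the iterates \eqref{method} on $\nu y^2/2$ from $y_0=1$. Each $y_k$ is a polynomial in $\nu$ of degree $k$. So we can choose $\nu\in(q^2,h)$ with $y_k\neq1$ for all $k\geq1$. If $y_k\not\to0$, then $\nu\|x\|^2/2$ is already a counterexample. Otherwise there is $r>0$ with $|y_k-1|\geq r$ for all $k\geq1$. The functions
\[
f_\epsilon(u,y)=\epsilon^2F(u/\epsilon)+\frac\nu2y^2,\qquad\epsilon>0,
\]
are admissible with constants $K,m,M$ independent of $\epsilon$.

\smallskip
\textit{Step 3: the initial point.} Since $1+\alpha\neq\beta$, there are $u_0,\gamma\in\mathbb C$ with
\[
u_0-(1+\alpha)\gamma=z,\qquad u_0-\beta\gamma=1-\beta\lambda .
\]
Put $x_0=(\epsilon u_0,1)$. Apply to $f_\epsilon$ a local correction of radius $r$ at $x_0$ that makes the gradient there equal to $(\epsilon\gamma,\nu)$. The required change is $O(\epsilon)$, so the resulting function $f$ is admissible for small $\epsilon$.

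The first equation gives $x_1=(\epsilon z,y_1)$. The point $x_2$ depends on $x_0$ and $g_0$ only through $x_0-\beta g_0$. By the second equation, the planar component of this vector has the same value as on the periodic orbit. The correction has no effect at the points $(\epsilon z^k,y_k)$ with $k\geq1$. By induction, $x_k=(\epsilon z^k,y_k)$ for all $k\geq1$, and this sequence does not converge.
\end{proof}

The available values of $t$ are $t_N=4\sin^2(\pi/N)$ for even $N\ge6$. They decrease from $t_6=1$ to $0$, and
\begin{equation}\label{grid}
t_{N+2}/t_N\geq\big(N/(N+2)\big)^2>\tfrac12 .
\end{equation}

\subsection{Quadratics and the Counterexample}
\begin{Lemma}\label{quad}
Let $0\leq\beta\leq1$ and $0\leq\alpha<1$. If $h\geq4$, the iterates on $h\|x\|^2/2$ from any $x_0\neq0$ satisfy $\limsup_k\|x_k\|^{1/k}>1$. If $\rho=\rho(s,\alpha)<1$, then
\[
\frac1{1-\rho}\geq\max\left\{\sqrt{\frac\kappa h},\ \frac{\kappa\delta}{2h}\right\}.
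\]
\end{Lemma}
\begin{proof}
On $\nu x^2/2$ with $\nu>0$, the recursion has characteristic polynomial
\[
p(\xi)=\xi^2-\big(1+\alpha-(1+B)\nu\big)\xi+\alpha-B\nu ,
\]
with roots $\xi_1,\xi_2$. Start from $x_0=1$. If $\alpha>0$, then
\[
p(x_1)=\alpha\nu\big(\alpha+(1+\alpha)(1-\beta)\nu\big)>0,
\]
so both roots are present in $x_k$. If $\alpha=0$, the roots are $0$ and $x_1$. In either case $\limsup_k|x_k|^{1/k}=\max_j|\xi_j|$.

For $\nu=h\geq4$ we have $p(-1)=2(1+\alpha)-(1+2B)h<0$, so there is a root below $-1$. For $\nu=h/\kappa$ we use
\[
(1-\xi_1)(1-\xi_2)=\nu,\qquad(1-\xi_1)+(1-\xi_2)=\delta+(1+B)\nu\geq\delta .
\]
These give $1-\rho\leq\min_j|1-\xi_j|\leq\min\{\sqrt\nu,2\nu/\delta\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
By Lemma \ref{quad} we may assume $h<4$. By \eqref{grid}, there is an even $N\geq6$ with
\[
\tfrac18(1-\eta)h\leq t\leq\tfrac14(1-\eta)h .
\]
Then \eqref{nec} gives $0<\delta\leq\frac t4(\eta-2\beta+\frac12\beta t)\leq\frac t4$, and in particular $\alpha\geq\frac34$. The denominator of $\tau$ in \eqref{tau} is at least $\alpha$. Hence
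\[
\tau\leq\Big(2-\frac t2\Big)\Big(\beta+\frac\delta{\alpha t}\Big)<2\beta-\frac{\beta t}2+\frac{4\delta}t\leq\eta .
\]
It follows that $\Lambda<3/(1-\eta)$. From \eqref{tau} we also have $\frac37t^2\leq|\lambda|^2\leq t^2$, so $t/2\leq|\lambda|\leq t$. Therefore
\[
\Lambda|\lambda|<\frac{3h}4,\qquad\frac{|\lambda|}\Lambda>\frac{(1-\eta)^2h}{48}\geq\frac h\kappa=q^2,
\]
and Proposition \ref{cycle} applies.
\end{proof}

\section{Proof of Main Results}
\subsection{The Phase Diagram}
Both directions use the identity
\begin{equation}\label{split}
\eta-2\beta+\beta(1-\eta)u=(\eta-2\beta)\Big(1-\frac{(1-\eta)u}2\Big)+\frac{\eta(1-\eta)u}2,\qquad u\in\R .
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
\textit{Upper bound.} For the stated step size, $q=1/(3\Psi)$ and $h=\kappa/(9\Psi^2)\leq\frac19$. Condition \eqref{suff} becomes
\[
Y:=\kappa(1-2\beta)_+\big(\eta-2\beta+\beta(1-\eta)h\big)\leq\tfrac32\Psi .
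\]
This is trivial for $\beta\geq\frac12$, so let $\beta<\frac12$. Note that $\frac12\kappa\eta(1-\eta)^2h=\Psi_0^3/(18\Psi^2)$.

Suppose that $2\beta\leq\eta$. We use \eqref{split}, together with $1-2\beta=(1-\eta)+(\eta-2\beta)$ and $\eta(1-\eta)\leq1-2\beta$, to get
\[
Y\leq\Big(1+\frac h2\Big)\Psi_-+\frac{\Psi_0^3}{18\Psi^2}\leq\frac{19}{18}\Psi .
\]
Suppose that $2\beta>\eta$, so that $1-2\beta<1-\eta$. If $\Psi\geq\Psi_0$, then $Y\leq\Psi_0^3/(18\Psi^2)\leq\Psi$. Otherwise $\Psi\geq\Psi_+$, so $\eta(1-\eta)h\leq(2\beta-\eta)/9$, and \eqref{split} gives $Y\leq0$.

Thus Theorem \ref{upper} applies. By strong convexity, $\rho\leq(1-q/15)^{1/2}\leq1-q/30$, and so $T\leq90\Psi$.

\smallskip
\textit{Lower bound.} Take any $s,\alpha$ with $\rho<1$, and put $U=1/(1-\rho)\geq1$. Lemma \ref{quad} gives $\kappa/U^2\leq h<4$. In particular,
\begin{equation}\label{sqrt}
\sqrt\kappa\leq2U.
\end{equation}
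Suppose that $\beta\leq\frac12$, $0<\eta'\leq\eta$ and $(1-\eta')^2\kappa\geq48$. The method converges on $\mathcal A^{\eta'}_{\mu,L}$, so \eqref{nec} fails with $\eta'$ in place of $\eta$. Since $U\geq\kappa\delta/(2h)$ and $h\geq\kappa/U^2$,
\[
64U\geq\kappa(1-\eta')\Big(\eta'-2\beta+\frac{\beta(1-\eta')\kappa}{16U^2}\Big).
\]
By \eqref{split} and \eqref{sqrt}, there is $\omega\in[\frac78,1]$ such that
\begin{equation}\label{key}
64U\geq\omega\kappa(1-\eta')(\eta'-2\beta)+\frac{\eta'(1-\eta')^2\kappa^2}{32U^2}.
\end{equation}

We first bound $\Psi_-$ when $2\beta<\eta$. Let $\eta'=(\eta+2\beta)/2$, so that $1-\eta'\geq(1-2\beta)/2$. If $(1-\eta')^2\kappa<48$, then $\Psi_-\leq(1-2\beta)^2\kappa<192$. Otherwise \eqref{key} gives $64U\geq\frac7{32}\Psi_-$. In both cases $\Psi_-\leq293U$.

Next let $\Psi_1=\Psi_0$ if $2\beta\leq\eta$, and $\Psi_1=\min\{\Psi_0,\Psi_+\}$ otherwise. We claim that $\Psi_1\leq16U$. If $\eta=0$ or $(1-\eta)^2\kappa<48$, then $\Psi_0\leq(48\kappa)^{1/3}\leq4\sqrt\kappa$. If $\beta>\frac12$, then $\Psi_+\leq\sqrt\kappa$. In these cases the claim follows from \eqref{sqrt}. In the remaining case, \eqref{key} with $\eta'=\eta$ gives
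\[
64U\geq\frac{\Psi_0^3}{32U^2}-\kappa(1-\eta)(2\beta-\eta)_+ .
\]
If the subtracted term is at most $\Psi_0^3/(64U^2)$, then $\Psi_0\leq16U$. If it is larger, then $2\beta>\eta$ and
\[
\Psi_+^2=\frac{\Psi_0^3}{\kappa(1-\eta)(2\beta-\eta)}<64U^2 .
\]
This proves the claim. Adding the three bounds gives $\Psi\leq(2+293+16)U\leq320U$.
\end{proof}

\subsection{The Critical Step Size}
\begin{proof}[Proof of Theorem \ref{sharp}]
As a function of $h_c$, the left side of \eqref{hc} increases to infinity, and the right side decreases from infinity to zero. So the solution exists and is unique. At any fixed positive argument, the left side has a positive limit as $\kappa\to\infty$, while the right side tends to zero. Hence $h_c\to0$. With $\sigma_0=\frac{1-\eta}{1+\eta}$, put
\begin{equation}\label{X}
X=\frac\eta2-\beta+\frac{\eta(1-\eta)}8h_c=\frac2{\sigma_0\sqrt{\kappa h_c}} .
\end{equation}
Then $X>0$ and $X\to0$. Fix $0<\varepsilon<1$.

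\smallskip
\textit{Convergence for every $h\leq(1-\varepsilon)h_c$.} All estimates here are uniform in such $h$ and in $f$. Apply Lemma \ref{twopoint} with $\sigma=(1+\frac\varepsilon2)\sigma_0$, and write $c_\beta=\beta(1+2\beta)/4$. Dropping the index $k$,
\[
\mathcal R=\Big(\frac\eta2-\beta\Big)S+c_\beta\|e\|^2-Z
\leq\Big(\frac\eta2-\beta+c_\beta\sigma h\Big)S-(1-c_\beta Ah)Z .
\]
We have $c_\beta\sigma_0\to\eta(1-\eta)/8$ and $(1+\frac\varepsilon2)(1-\varepsilon)<1$. So $\mathcal R\leq XS-Z/2$ for large $\kappa$. If $\mathcal R>0$, then $Z<2XS$, and Lemma \ref{twopoint} gives $S^2\leq\|d\|^2\|e\|^2\leq h(\sigma+2AX)S\|d\|^2$. In every case, therefore,
\[
\mathcal R\leq hX(\sigma+2AX)\|d\|^2 .
\]
By \eqref{X} and \eqref{momentum}, $h\sigma_0X=2q\sqrt{h/h_c}\leq(1+q)\delta\sqrt{1-\varepsilon}$. Since $(1+\frac\varepsilon2)\sqrt{1-\varepsilon}\leq1-\frac{\varepsilon^2}4$, we get
\[
\mathcal R\leq\Big(1-\frac{\varepsilon^2}4+o(1)\Big)\delta\|d\|^2 .
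\]
For large $\kappa$, Lemmas \ref{energy} and \ref{rate} with $c=\varepsilon^2/8$ now give
\begin{equation}\label{near}
f_k\leq10\Big(1-\frac{\varepsilon^2q}{30}\Big)^kf_0 .
\end{equation}
Hence $Ls_c\geq(1-\varepsilon)h_c$.

\smallskip
\textit{Failure at $h=(1+\varepsilon)h_c$.} By \eqref{grid}, $t_{N+2}/t_N\to1$. So we can choose an even $N$ with
\[
t=\Big(1+\frac\varepsilon2+o(1)\Big)\sigma_0h_c .
\]
By \eqref{X}, $\delta\leq2q=\sqrt{1+\varepsilon}\,\sigma_0h_cX$. Since $\sqrt{1+\varepsilon}<1+\frac\varepsilon2$, we have $\delta/t\leq X$ for large $\kappa$, and in particular $\delta=o(t)$. Expanding \eqref{tau} gives
\begin{align*}
\tau&=2\beta+\frac{2\delta}t-\beta\Big(\frac12+\beta\Big)t+O(\delta+t^2)\\
&\leq2\beta+2X-\Big(1+\frac\varepsilon2\Big)\frac{\eta(1-\eta)}4h_c+o(h_c)\\
&=\eta-\frac{\varepsilon\eta(1-\eta)}8h_c+o(h_c).
\end{align*}
So $\tau<\eta$ for large $\kappa$. The first line also shows that $\tau\to\eta$, and thus $\Lambda\to1/\sigma_0$. By \eqref{tau}, $|\lambda|/t\to1$. Consequently $\Lambda|\lambda|/h\to(1+\frac\varepsilon2)/(1+\varepsilon)<1$. Also $|\lambda|/(\Lambda h)$ has a positive limit, whereas $q^2/h=1/\kappa\to0$.

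For large $\kappa$ we therefore have \eqref{criterion} and $\beta<\frac12$. Proposition \ref{cycle} gives $Ls_c\leq(1+\varepsilon)h_c$. Since $\varepsilon$ was arbitrary, the theorem follows.
\end{proof}

\begin{Rem}
Theorem \ref{sharp} explains the exponent $2/3$. At $\beta=\eta/2$, the gradient correction cancels the worst trapezoid error, but it also contributes the higher order term $c_\beta\|e_k\|^2$ to $\mathcal R_k$. This term can be of order $h^2\|d_k\|^2$, and only the friction $\delta\approx2\sqrt{h/\kappa}$ is left to absorb it. That forces $h=O(\kappa^{-1/3})$, and so $\sqrt{\mu s}=O(\kappa^{-2/3})$. By \eqref{near}, the method keeps a rate of order $\sqrt{\mu s}$ up to any fixed fraction, less than one, of the critical step size.
\end{Rem}

\begin{thebibliography}{99}

\bibitem{BBT} H. H. Bauschke, J. Bolte and M. Teboulle, \textit{A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications}, Math. Oper. Res. 42 (2017), 330--348.

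\bibitem{FT} P. Fu and Z. Tan, \textit{Understanding accelerated gradient methods: Lyapunov analyses and Hamiltonian assisted interpretations}, arXiv:2304.10063.

\bibitem{GTD} B. Goujaud, A. Taylor and A. Dieuleveut, \textit{Provable non-accelerations of the heavy-ball method}, arXiv:2307.11291.

\bibitem{Her} M. Hernanz, \textit{The optimal rate constant of heavy-ball momentum on smooth strongly convex functions}, arXiv:2611.12310.

\bibitem{KSJ} S. P. Karimireddy, S. U. Stich and M. Jaggi, \textit{Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients}, arXiv:1806.00413.

\bibitem{Kin} S. Kindermann, \textit{A note on the approximate symmetry of Bregman distances}, arXiv:1808.06790.

\bibitem{LRP} L. Lessard, B. Recht and A. Packard, \textit{Analysis and design of optimization algorithms via integral quadratic constraints}, SIAM J. Optim. 26 (2016), 57--95.

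\bibitem{Liu} K. Liu, Q. Wu, Z. Sun, M. Chen, S. Li and B. Qu, \textit{Sharp initialization guarantees for the heavy-ball method}, arXiv:2610.10369.

\bibitem{Nes} Y. Nesterov, \textit{Introductory Lectures on Convex Optimization: A Basic Course}, Kluwer, 2004.

\bibitem{PT1} D. Pasechnyuk-Vilensky and M. Tak\'a\v c, \textit{Two answers on heavy-ball dynamics}, arXiv:2610.09912.

\bibitem{PT2} D. Pasechnyuk-Vilensky and M. Tak\'a\v c, \textit{Exact (non-)accelerations of heavy-ball discretizations}, arXiv:2611.13584.

\bibitem{Pol} B. T. Polyak, \textit{Some methods of speeding up the convergence of iteration methods}, USSR Comput. Math. Math. Phys. 4 (1964), no. 5, 1--17.

\bibitem{SDJS} B. Shi, S. S. Du, M. I. Jordan and W. J. Su, \textit{Understanding the acceleration phenomenon via high-resolution differential equations}, Math. Program. 195 (2022), 79--148.

\bibitem{Wu} D. Wu, \textit{$\beta$-High resolution ODE and phase transition between NAG-SC and heavy ball method}, arXiv preprint, April 2020.

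\bibitem{Ver} \textit{Heavy-ball acceleration beyond quadratics via Verlet energies}, arXiv:2612.10227.

\end{thebibliography}

\end{document}
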